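# Network Cost Minimization Is Governed by the Maximum Average Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In network cost minimization, the nodes of a graph jointly minimize a sum of node costs and link costs. The guarantees of the distributed linearized ADMM for this problem deteriorate with the maximum degree $K$, although the star is among the fastest topologies in simulations. We ask which property of the graph determines the difficulty of the problem, and we answer for every graph. Let the costs be convex with $L$-Lipschitz gradients, let the node costs be $\tau$-strongly convex, and put $\kappa=L/\tau$. If both ends of a link can evaluate its cost, relative accuracy $\epsilon$ takes $\Theta(\sqrt{D\kappa}\log(1/\epsilon))$ communication rounds, where $D$ is the maximum average degree. If each directed link cost is known only to its first node, it takes $\Theta(\sqrt{K\kappa}\log(1/\epsilon))$ rounds. In both cases it takes $\Theta(\sqrt{K\kappa}\log(1/\epsilon))$ sequential gradient steps and $\Theta(\sqrt{\kappa}\log(1/\epsilon))$ gradient evaluations per link. One algorithm with closed-form updates attains all three optima together. The lower bounds hold for randomized dimension-free algorithms with unrestricted messages and need no linear-span assumption.

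## I. Introduction

Estimation, learning and control over networks often lead to optimization problems whose data are spread among many agents. Exchanging messages is usually slower than computing locally. It is therefore important to know how many exchanges a problem requires and how this number depends on the network.

Two families of such problems have received much attention. In consensus optimization the agents seek one common vector. Optimal methods are known, and their round complexity is expressed through the spectral gap of the network [2], [3]. In the second family each agent has its own vector, and neighboring vectors are coupled by link costs. Quadratic couplings are studied in multitask and personalized learning [4]–[6]. For a Laplacian penalty, Sadiev *et al.* [6] obtain bounds in terms of the Laplacian spectrum, with a matching lower bound on a suitably chosen graph. General convex link costs are treated by Cao and Liu [1], who propose the distributed linearized ADMM (DLADMM). Ding *et al.* [7] combine message passing with Jacobi updates and obtain rates that depend on a partition of the graph into trees.

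These works do not identify the effect of the graph on the general problem. The analysis in [1] uses the constant $L\sqrt{K^2+K}$. The accelerated gradient method [9] needs $O(\sqrt{K\kappa}\log(1/\epsilon))$ rounds and as many gradient evaluations per link, and we know of no better published round bound for this class. The simulations in [1] suggest a different parameter. The star is fast and the complete graph is slow, although the two have the same $K$. Small-world networks also slow down as their *average* degree grows.

In this paper we show that the relevant parameter for communication is the maximum average degree $D$, provided that each link cost can be handed to the better of its two ends. We have $D<2$ on trees and $D<6$ on planar graphs, however large $K$ is. The contributions are the following.

- We develop an oriented gradient sliding (OGS) algorithm. In units of $\sqrt\kappa\log(1/\epsilon)$, it uses $O(\sqrt D)$ rounds and $O(\sqrt K)$ sequential steps. In expectation it uses $O(1)$ gradient evaluations and $O(1)$ transmitted vectors per link.
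- We prove that $\Omega(\sqrt{D\kappa}\log(1/\epsilon))$ rounds are necessary on every graph, even if all nodes may talk to each other. The numbers of steps and gradient evaluations are also optimal on every graph.
- We prove that the assignment of link costs used in [1] forces $\Omega(\sqrt{K\kappa}\log(1/\epsilon))$ rounds for every algorithm. Reassigning the links thus saves a factor of order exactly $\sqrt{K/D}$.

Two earlier ideas are close to our use of $D$. Möllenhoff *et al.* [10] precondition centralized total variation solvers by forests, and their condition number involves the arboricity, which is within a constant factor of $D$. Also, for a fixed distribution of the data, accelerated dual decomposition depends on how strongly different machines overlap in their variables [11]. What we add is the choice of the assignment, the proof that no algorithm improves on it, and the simultaneous optimality in all three resources. Other borrowed techniques are credited where they appear.

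Section II states the problem and develops OGS. Section III analyzes its convergence. Section IV proves the lower bounds and compares topologies, and Section V concludes.

## II. Problem Statement and Algorithm Development

This section fixes the problem and the computational model. It then assigns the links to nodes and derives the algorithm.

### A. The Statement of the Problem

Take a simple graph on $n$ nodes, none of them isolated, and let $\Omega_i$ be the set of neighbors of node $i$. As in [1], each edge gives two links $(i,j)$ and $(j,i)$, and $m\ge n$ is the number of links. Writing $e(S)$ for the number of edges inside a node set $S$, define
$$K=\max_i|\Omega_i|,\qquad D=\max_{S\neq\emptyset}\frac{2e(S)}{|S|},$$
so that $1\le D\le K$. The problem is
$$\text{Minimize}\quad F(x)=\sum_{i=1}^nf_i(x_i)+\sum_{i=1}^n\sum_{j\in\Omega_i}g_{ij}(x_i,x_j),\qquad x_i\in\mathbb R^p. \tag{1}$$

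**Assumption 1.** Every $f_i$ and every $g_{ij}$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** Every $f_i$ is $\tau$-strongly convex, and $\kappa=L/\tau\ge2$.

Let $x^*$ be the minimizer and $\Delta(x)=F(x)-F(x^*)$.

**Remark 1.** The linear rate in [1] also assumes $\tau$-strongly convex link costs, which excludes $\|x_i-x_j\|^2$. Under that assumption the graph plays no role. Indeed, $F$ is then $\tau$-strongly convex and $L$-smooth for the squared norm $\sum_i(1+2|\Omega_i|)\|x_i\|^2$, and the accelerated gradient method in this norm needs $O(\sqrt\kappa\log(1/\epsilon))$ rounds.

A *call* to a cost returns its value and gradient at one point. Only node $i$ may call $f_i$. For link costs we distinguish two cases.

- Under *private access*, only node $i$ may call $g_{ij}$. Both algorithms of [1] work this way.
- Under *shared access*, both $i$ and $j$ may call $g_{ij}$. This is the case for a known regularizer or a measurement available at both ends.

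A run consists of *rounds*. Each round consists of zero or more *steps* followed by one exchange of messages. In a step, every node may make any number of calls simultaneously. The calls *visible* to a given call are all calls of earlier rounds, together with the calls of the same node in earlier steps.

The *schedule* of a run records which node calls which cost in which step and round. It may be chosen adaptively. We require only that, for each schedule, every query point is a measurable function of a common random seed and the visible answers. The output $\hat x$ is a measurable function of the seed and all answers. This model allows unlimited messages between all pairs of nodes, although OGS will only exchange vectors and sampling decisions between neighbors.

An algorithm knows the graph, $L$, $\tau$ and $\epsilon$. We consider *dimension-free* algorithms: the numbers of calls, steps and rounds have some finite bound, however large, that does not depend on $p$ or on the costs. An algorithm is *$\epsilon$-accurate* if $\mathbb E\Delta(\hat x)\le\epsilon\Delta(0)$ for all $p$ and all costs satisfying Assumptions 1 and 2.

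### B. Assignment of the Links

List all node and link costs as *terms* $\phi_e$. Each term is evaluated by one node, its *head*. The other end of a link is its *tail*. Let $a$ be the largest number of terms with a common tail, and $b$ the largest number with a common head. Always $a\le2K$ and $b\le2K+1$, and under private access $a=K$. Under shared access we use the standard peeling procedure [12].

**Lemma 1.** Under shared access, the heads can be chosen so that $a\le4D$.

*Proof.* In any subgraph, fewer than half of the nodes have degree above $2D$. Remove all the other nodes, and make each of them the tail of both links on each of its remaining edges. If both ends of an edge are removed together, break the tie by index. Repeating this at most $\lceil\log_2n\rceil$ times exhausts the graph. ∎

The assignment depends only on the graph, so it is computed once.

We now give every node a tail copy $s_i$ and a head copy $r_i$ of its variable. Each term reads the head copy of its head and, if it is a link, the tail copy of its tail. For $w=(s,r)\in\mathbb R^{2np}$, put
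$$H(w)=\sum_e\phi_e(w),\qquad\text{so that}\quad F(x)=H(x,x).$$
The curvature of $H$ is at most $aL$ in $s$ and at most $bL$ in $r$. With $s$ fixed, $H$ separates over the nodes. The large curvature can therefore be handled without communication.

### C. Development of Oriented Gradient Sliding

OGS runs several local steps per exchange, as in gradient sliding [15]. It freezes remote variables and then makes a correction of Monteiro–Svaiter type [16], as is done for saddle problems in [8]. It samples terms using the snapshot of [13] and the three-point momentum of [14]. The parameters are
$$R=\lceil\sqrt a\rceil,\quad N=\Big\lceil\frac{\sqrt b}R\Big\rceil,\quad \eta=\frac1{64LR^2},\quad\alpha=\frac1{16R\sqrt\kappa},\quad\beta=\frac3{8R},\quad\theta=1-\alpha-\beta,\quad\sigma=\frac1{48\sqrt\kappa}.$$
Note that $\theta\ge9/16$. For $k=1,\dots,M$, where $M=2N-1$, set
$$\nu_k=\min\{k,2N-k\},\qquad\omega_k=\frac{\nu_k}{N^2},\qquad\gamma_k=\frac2{\nu_k+1}.$$

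Let $\tilde x$ be a snapshot, and suppose that all term gradients at $\tilde w=(\tilde x,\tilde x)$ are stored. We estimate $\nabla H(w)$ by
$$G_\pi(w)=\nabla H(\tilde w)+\frac1\pi\sum_{e\in I}\big(\nabla\phi_e(w)-\nabla\phi_e(\tilde w)\big).$$
Here $I$ contains each term independently with probability $\pi$ and is drawn afresh at every use. One iteration maps a pair $(x,z)$ to $(x^+,z^+)$ in three stages.

*1) Predicting the tail gradient.* Compute
$$y=\theta x+\beta\tilde x+\alpha z,\qquad \hat t_0=\text{the $s$-part of }G_{1/R}(x,x). \tag{2}$$

*2) Updating the head copies.* Starting from $u_0=\bar u_0=0$, compute for $k=1,\dots,M$
$$\begin{aligned}
r_k&=y+(1-\gamma_k)\bar u_{k-1}+\gamma_ku_{k-1}, & (\hat t_k,\hat h_k)&=G_{1/(RN)}(y,r_k),\\
u_k&=\frac{u_{k-1}-\eta\omega_k(\hat h_k+\hat t_0)}{1+\omega_k}, & \bar u_k&=(1-\gamma_k)\bar u_{k-1}+\gamma_ku_k.
\end{aligned}\tag{3}$$
Block $i$ of $\hat h_k$ involves only terms with head $i$, and $\hat t_k$ is not used inside the loop. So the loop needs no communication.

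*3) Updating $x$ and $z$.* Compute
$$x^+=y+\sum_k\omega_ku_k,\qquad z^+=z-\frac\alpha\tau v,\qquad\text{where } v=\sum_k\omega_k(\hat t_k+\hat h_k). \tag{4}$$

An *epoch* consists of $R$ iterations $(x^l,z^l)\mapsto(x^{l+1},z^{l+1})$, started from $(x^0,z^0)=(\tilde x,\tilde z)$. It ends with
$$\tilde x^+=\frac{\theta x^R+(1-\theta)\sum_{l=1}^Rx^l}{\theta+(1-\theta)R},\qquad\tilde z^+=\frac{z^R+\sigma\tilde x^+}{1+\sigma}. \tag{5}$$

> **Algorithm 1: OGS at node $i$**
>
> Set $\tilde x_i=\tilde z_i=0$. In each epoch:
> 1. Send $\tilde x_i$ along the links with tail $i$. Draw this epoch's samples for the terms with head $i$, and announce them to the tails.
> 2. Evaluate the terms with head $i$ at the snapshot, and return the tail gradients. Set $(x_i,z_i)=(\tilde x_i,\tilde z_i)$.
> 3. Repeat $R$ times:
>    - (a) Along the links with tail $i$, send $x_i$ if the link is sampled in (2), and $y_i$ if it is sampled in (3).
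>    - (b) Evaluate the terms sampled in (2), and return their contributions to $\hat t_0$ to the tails.
>    - (c) Run block $i$ of (3). For each sampled link, return its total contribution to $\sum_k\omega_k\hat t_k$. Then apply (4).
> 4. Apply (5).

## III. Convergence Analysis

We first collect two preliminary lemmas. We then state the progress made by one iteration (Proposition 1) and deduce the rate (Theorem 1).

### A. Preliminaries

Define $B(w';w)=H(w')-H(w)-\langle\nabla H(w),w'-w\rangle$.

**Lemma 2.** Under Assumption 1, for all $w=(s,r)$ and $w'=(s',r')$,
$$0\le B(w';w)\le\tfrac L2\big(a\|s'-s\|^2+b\|r'-r\|^2\big), \tag{6}$$
$$\tfrac1a\|\nabla_sH(w')-\nabla_sH(w)\|^2\le\sum_e\|\nabla\phi_e(w')-\nabla\phi_e(w)\|^2\le2LB(w';w). \tag{7}$$
Moreover, $G_\pi(w)$ is unbiased and
$$\mathbb E\|G_\pi(w)-\nabla H(w)\|^2\le\frac1\pi\sum_e\|\nabla\phi_e(w)-\nabla\phi_e(\tilde w)\|^2. \tag{8}$$

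*Proof.* See Appendix A. ∎

The weights $\omega_k$ rise and then fall. This keeps the local loop accelerated, and it also lets us write $x^+$ as an average of the points $y+\bar u_k$ with weights at most $2\omega_k$.

**Lemma 3.** Let $\bar\omega_k=0$ for $k<N$ and $\bar\omega_k=(2\nu_k-1)/N^2$ for $N\le k\le M$. Then
$$\sum_k\omega_k=\sum_k\bar\omega_k=1,\qquad 0\le\bar\omega_k\le2\omega_k,\qquad\omega_k\le\frac1N,\qquad\omega_k\gamma_k\le\frac2{N^2}.$$
If real numbers satisfy $\xi_k\le(1-\gamma_k)\xi_{k-1}+\gamma_k\zeta_k$ for $1\le k\le M$, then $\sum_k\bar\omega_k\xi_k\le\sum_k\omega_k\zeta_k$. Equality holds if it holds for every $k$.

*Proof.* See Appendix A. ∎

### B. Linear Rate of Convergence

**Proposition 1.** Under Assumptions 1 and 2, for any given $x,z,\tilde x$, the iteration (2)–(4) satisfies
$$\mathbb E\Big[\Delta(x^+)+\frac\tau2\|z^+-x^*\|^2\Big]\le\theta\Delta(x)+\beta\Delta(\tilde x)+\frac\tau2\|z-x^*\|^2.$$

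*Proof.* See Appendix B. ∎

This gives the first main theorem.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold. After $J=\lceil49\sqrt\kappa\ln(3/\epsilon)\rceil$ epochs, the snapshot of OGS satisfies $\mathbb E\Delta(\tilde x)\le\epsilon\Delta(0)$. These epochs use

1. at most $(3R+2)J$ rounds, which is $O(\sqrt D\,J)$ under shared access and $O(\sqrt K\,J)$ under private access;
2. at most $(2RN+1)J=O(\sqrt K\,J)$ steps;
3. in expectation, at most $4J$ calls to each cost and at most $8J$ vectors of $\mathbb R^p$ sent on each link.

*Proof.* Let $W=\theta+\beta R$, so that $15/16\le W\le11/8$, and define
$$\Psi=W\Delta(\tilde x)+\frac\tau2\|\tilde z-x^*\|^2.$$
Summing Proposition 1 over one epoch, with $x^0=\tilde x$, gives
$$\mathbb E\Big[\theta\Delta(x^R)+(1-\theta)\sum_{l=1}^R\Delta(x^l)+\frac\tau2\|z^R-x^*\|^2\Big]\le\Psi.$$
We have $\theta+(1-\theta)R=W+3\sigma$. By convexity, the first two terms in the expectation add up to at least $(W+3\sigma)\Delta(\tilde x^+)$. By (5) and strong convexity,
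$$(1+\sigma)\frac\tau2\|\tilde z^+-x^*\|^2\le\frac\tau2\|z^R-x^*\|^2+\sigma\Delta(\tilde x^+).$$
Since $W+2\sigma\ge(1+\sigma)W$, we obtain $(1+\sigma)\mathbb E\Psi^+\le\Psi$. Initially $\Psi\le(W+1)\Delta(0)\le3W\Delta(0)$. As $\ln(1+\sigma)\ge1/(49\sqrt\kappa)$, the accuracy claim follows.

In each epoch, the snapshot takes two exchanges and one step. Each iteration takes three exchanges and $2N$ steps, and $RN\le\sqrt b+R$. The expected number of calls to a term per epoch is
$$1+R\Big(\frac1R+\frac{2N-1}{RN}\Big)\le4,$$
and each call to a link causes at most two vectors to be sent. ∎

**Remark 2.** If $G_\pi$ is replaced by $\nabla H$, Lemma 2 remains true. The bounds on rounds and steps are therefore also attained deterministically.

**Remark 3.** The number of rounds does not depend on the smoothness of the node costs. A node cost with an $L_f$-Lipschitz gradient can be split into $\lceil L_f/L\rceil$ equal terms, which changes $b$ but not $a$. For the Laplacian penalty with weight $\lambda\ge\tau$ on every edge, this gives $O(\sqrt{D\lambda/\tau}\log(1/\epsilon))$ rounds. The corresponding term in [6] has the largest Laplacian eigenvalue, which exceeds $K$, in place of $D$.

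## IV. Lower Bounds

We describe a family of quadratic problems on which progress is made one layer at a time. We then transfer this restriction to arbitrary algorithms (Proposition 2) and embed such problems in a given graph (Theorem 2).

The underlying chain is Nesterov's [9]. Splitting a chain between machines is due to Arjevani and Shamir [17], and direct sums of chains are standard for finite sums [18]. Shared access poses a new difficulty: a node knows all of its links, so it could follow a chain along any one of them without communicating. We prevent this by routing the chain along a balanced orientation of a dense subgraph.

### A. Preliminaries

A *spring system* of strength $d\ge1$ and length $T$ has finitely many *coordinates*. Each coordinate $c$ has a node, a layer in $\{0,\dots,T+1\}$ and a mass $\mu_c>0$. A *spring* joins two coordinates in consecutive layers. It has a positive weight, and it belongs to a cost whose arguments include the nodes of both coordinates. We require:

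- **(S1)** The springs from $c$ to the next layer, if that layer exists, have total weight $d\mu_c$. The same holds for the previous layer.
- **(S2)** Every spring at $c$ has weight at most $\mu_c$, and no cost contains more than two springs at $c$.

Put $\Lambda=dL/16$ and define $q\in(0,1)$ by $\tau q=\Lambda(1-q)^2$. Since $(1-q)^2/q=4\sinh^2(\frac12\ln q)\ge\ln^2q$, we have
$$\ln(1/q)\le4/\sqrt{d\kappa}. \tag{9}$$

Choose orthonormal vectors $\mathbf e_c\in\mathbb R^p$ for the coordinates in layers $0,\dots,T$, and place each in the block of its node. Let $\xi_c=\langle\mathbf e_c,x\rangle/\sqrt{\mu_c}$ in these layers and $\xi_c=0$ in layer $T+1$. A spring of weight $w$ between $c$ and $c'$ has energy $\frac L{32}w(\xi_c-\xi_{c'})^2$. For springs that reach layer $T+1$, this energy is multiplied by $1-q$. Define
$$Q(x)=\frac\tau2\|x\|^2-\sum_{c\text{ in layer }0}\mu_c\xi_c+(\text{sum of all spring energies}),\qquad Q^*=\min Q.$$
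The first two parts of $Q$ separate over the nodes and belong to the node costs.

**Lemma 4.** Let $j\le T$. If $\xi_c=0$ in all layers $l\ge j$, then $Q(x)-Q^*\ge q^{2j}(Q(0)-Q^*)$. If the system is a disjoint union of subsystems with equal mass in layer $0$, each with its own $j$, the same holds with the average of the numbers $q^{2j}$.

*Proof.* See Appendix C. ∎

Given a schedule $P$, we define recursively what each call *knows* and *discovers*. A call knows layer $0$ and everything discovered by the calls visible to it. It discovers what it knows, together with both ends of every spring of the called cost that has a known end. Let $Z(P)$ consist of layer $0$ and all discovered coordinates, and let
$$\Gamma(P)=\min\Big\{\frac{Q(x)-Q^*}{Q(0)-Q^*}:\ \xi_c=0\text{ for all }c\notin Z(P)\Big\}.$$
This number lies in $[0,1]$ and does not depend on $p$ or on the vectors $\mathbf e_c$.

**Proposition 2.** Fix an $\epsilon$-accurate algorithm, a spring system and $\epsilon'>\epsilon$. There are costs satisfying Assumptions 1 and 2 on which the schedule $P$ of the algorithm satisfies $\mathbb E\Gamma(P)\le\epsilon'$.

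*Proof.* See Appendix D. ∎

**Lemma 5.** Let $d\ge1$ be an integer with $D\ge4d$. Then some nonempty subgraph has an orientation in which every node has equal in-degree and out-degree, both at least $d$.

*Proof.* See Appendix E. ∎

### B. Optimality on Every Graph

The second main theorem shows that the counts of rounds, steps and calls in Theorem 1 cannot be improved.

**Theorem 2.** There is an absolute constant $c_0>0$ with the following property. For every graph, every $\kappa\ge2$ and every $\epsilon\le e^{-16}$, each $\epsilon$-accurate algorithm needs, in expectation on worst-case costs, at least

1. $c_0\sqrt{D\kappa}\ln(1/\epsilon)$ rounds under shared access;
2. $c_0\sqrt{K\kappa}\ln(1/\epsilon)$ rounds under private access;
3. $c_0\sqrt{K\kappa}\ln(1/\epsilon)$ steps under either access;
4. $c_0\,m\sqrt\kappa\ln(1/\epsilon)$ calls to link costs under either access.

*Proof.* Choose $T$ larger than the algorithm's bound on the number of calls. A call advances the deepest discovered layer by at most one, so layer $T$ is never discovered. For each claim we construct a spring system with
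$$\Gamma(P)\ge q^{2(1+3X)}, \tag{10}$$
where $X$ is the number of rounds, the number of steps, or the number of link calls divided by $m$.

By Lemma 4, (10) holds for steps in every system, since one step advances by at most one layer. For rounds, consider the graph formed by the springs in the costs that one node may call. During a round, this node discovers coordinates only in components that already contain a discovered coordinate. Thus (10) holds for rounds if, for every node, each such component spans at most four layers.

*A single edge.* Take an edge $\{i,j\}$, one coordinate per layer, and unit masses and weights, so that $d=1$. Layers $l\equiv0,1\pmod4$ are placed at $i$ and the others at $j$. The spring from layer $l$ to layer $l+1$ belongs to $f_i$ if $l\equiv0$, to $f_j$ if $l\equiv2$, and to $g_{ij}$ if $l$ is odd. Each of the two nodes misses every fourth spring, so (10) holds for rounds. We use this system for claim 1 when $D<4$, and for claims 2 and 3 when $K=1$.

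*Claim 1 with $D\ge4$.* Apply Lemma 5 with $d=\lfloor D/4\rfloor\ge D/8$, and let $d_i\ge d$ be the out-degree of $i$ in the oriented subgraph. Each node $i$ of the subgraph receives a coordinate $(i,l)$ of mass $d_i$ in every layer $l$. For every arc $i\to j$ and every $l\le T$, the cost $g_{ij}$ receives a spring of weight $d$ between $(i,l)$ and $(j,l+1)$. Condition (S1) holds because the orientation is balanced, and (S2) holds because $d\le d_i$.

Now fix a node $i$. The springs it may call join $(i,l)$ to $(j,l-1)$ for in-neighbors $j$, and to $(j,l+1)$ for out-neighbors $j$. No neighbor is of both kinds, so each coordinate of a neighbor lies on at most one of these springs. Every component is therefore a star spanning at most three layers, and (10) follows.

*Claims 2 and 3 with $K\ge2$.* Let $j$ have degree $K$, and choose disjoint sets $I_0,I_1\subseteq\Omega_j$ of size $d=\lfloor K/2\rfloor\ge K/3$. Place one coordinate of unit mass per layer at $j$. Join layers $l$ and $l+1$ by $d$ unit springs, one in each $g_{ij}$ with $i\in I_{l\bmod2}$. Under private access, the springs available to any one node are pairwise disjoint. So (10) holds for rounds under private access, and for steps under either access.

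*Claim 4.* Give each link $(i,j)$ its own chain with unit masses and weights, with all coordinates at $i$ and all springs in $g_{ij}$. Here $d=1$. If $g_{ij}$ is called $n_{ij}$ times, its chain is undiscovered from layer $n_{ij}+1$ on. Lemma 4 and convexity give
$$\Gamma(P)\ge\frac1m\sum_{(i,j)} q^{2(n_{ij}+1)}\ge q^{2(1+X)}.$$

In each case let $\bar X$ be the supremum of $\mathbb EX$ over admissible costs. Proposition 2, (10) and Jensen's inequality give $\epsilon\ge q^{2(1+3\bar X)}$. By (9),
$$1+3\bar X\ge\tfrac18\sqrt{d\kappa}\,\ln(1/\epsilon).$$
The right side is at least $2$, so $\bar X\ge\frac1{48}\sqrt{d\kappa}\ln(1/\epsilon)$. ∎

### C. Impact of Network Topology

Theorems 1 and 2 give the following optimal orders, in units of $\sqrt\kappa\log(1/\epsilon)$.

| Network | Rounds, shared | Rounds, private | Steps | Calls per link |
|---|---|---|---|---|
| Line | $1$ | $1$ | $1$ | $1$ |
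| Star | $1$ | $\sqrt n$ | $\sqrt n$ | $1$ |
| Any tree or planar graph | $1$ | $\sqrt K$ | $\sqrt K$ | $1$ |
| Complete bipartite, smaller side $j$ | $\sqrt j$ | $\sqrt n$ | $\sqrt n$ | $1$ |
| Complete | $\sqrt n$ | $\sqrt n$ | $\sqrt n$ | $1$ |

Neither the diameter nor the spectral gap appears. The star and the complete graph differ only in the first column.

An iteration of DLADMM makes one step. By claim 3, its worst-case iteration count on the star is $\Omega(\sqrt{n\kappa}\log(1/\epsilon))$, however its parameters are tuned. By claim 2, solving the local subproblems more accurately does not remove the factor $\sqrt n$. To remove it, one must both reassign the links and take several local steps per round.

These are worst-case statements under Assumption 2. They do not predict the individual curves in [1], where the logistic node costs are not strongly convex and the line network is slow.

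## V. Conclusions

We determined, up to absolute constants and on every graph, the numbers of rounds, sequential steps and gradient evaluations that network cost minimization requires with smooth convex link costs and strongly convex node costs. When both ends know each link cost, the rounds are governed by the maximum average degree. The steps are governed by the maximum degree, and the work per link does not depend on the graph. OGS attains the three optima at once. The lower bounds concern dimension-free algorithms, so the complexity in a fixed small dimension is not settled here.

## Appendix A: Proofs of Lemmas 2 and 3

*Lemma 2.* A convex function $\phi$ with $L$-Lipschitz gradient satisfies [9, Theorem 2.1.5]
$$\frac1{2L}\|\nabla\phi(v')-\nabla\phi(v)\|^2\le\phi(v')-\phi(v)-\langle\nabla\phi(v),v'-v\rangle\le\frac L2\|v'-v\|^2.$$
Apply this to each term in its own arguments and sum. Each $s_i$ occurs in at most $a$ terms and each $r_i$ in at most $b$ terms. This gives (6) and the second inequality of (7). The first inequality of (7) is the Cauchy–Schwarz inequality in each block $s_i$. Finally, the terms are sampled independently, so the variance of $G_\pi(w)$ equals $(1/\pi-1)\sum_e\|\nabla\phi_e(w)-\nabla\phi_e(\tilde w)\|^2$.

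*Lemma 3.* The displayed relations follow from $\sum_k\nu_k=\sum_{j=1}^N(2j-1)=N^2$ and $1\le\nu_k\le N$. Put
$$A_k=\frac{\omega_k}{\gamma_k}=\frac{\nu_k(\nu_k+1)}{2N^2},\qquad A_k'=(1-\gamma_k)A_k=\frac{\nu_k(\nu_k-1)}{2N^2},\qquad A'_{M+1}=0.$$
Then $A'_1=0$ and $A_k-A'_{k+1}=\bar\omega_k$. Multiply the $k$-th hypothesis by $A_k$ and sum over $k$.

## Appendix B: Proof of Proposition 1

Write $w_k=(y,r_k)$, $(t_k,h_k)=\nabla H(w_k)$ and $\delta_k=u_k-u_{k-1}$. Define the affine functions
$$\ell_k(x')=H(w_k)+\langle t_k,x'-y\rangle+\langle h_k,x'-r_k\rangle,\qquad\ell=\sum_k\omega_k\ell_k,$$
and the gap
$$\bar B(x')=F(x')-\ell(x')=\sum_k\omega_kB\big((x',x');w_k\big)\ge0.$$
We also use
$$U=\sum_k\omega_k\|u_k\|^2,\qquad Y=\sum_k\omega_k\|t_k-\hat t_0\|^2,$$
$$V_t=\sum_k\omega_k^2\|\hat t_k-t_k\|^2,\qquad V_h=\sum_k\omega_k^2\|\hat h_k-h_k\|^2.$$
Lemma 3, applied to each component of $\bar u_k$ and to $\|\bar u_k\|^2$, gives
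$$\sum_k\bar\omega_k\bar u_k=\sum_k\omega_ku_k=x^+-y,\qquad\sum_k\bar\omega_k\|\bar u_k\|^2\le U. \tag{11}$$

*Step 1: an upper bound on $F(x^+)$.* Note that $y+\bar u_k-r_k=\gamma_k\delta_k$, and set
$$\psi_k=H(w_k)+\langle h_k,y+\bar u_k-r_k\rangle+\frac{bL}2\gamma_k^2\|\delta_k\|^2.$$
By (6),
$$H(y,y+\bar u_k)\le\psi_k,\qquad F(y+\bar u_k)\le\psi_k+\langle t_k,\bar u_k\rangle+\frac{aL}2\|\bar u_k\|^2. \tag{12}$$
For $k\ge2$, convexity and (12) give
$$H(w_k)+\langle h_k,y+\bar u_{k-1}-r_k\rangle\le H(y,y+\bar u_{k-1})\le\psi_{k-1}.$$
Substituting $\bar u_k=(1-\gamma_k)\bar u_{k-1}+\gamma_ku_k$ in $\psi_k$, we get
$$\psi_k\le(1-\gamma_k)\psi_{k-1}+\gamma_k\Big[\ell_k(y)+\langle h_k,u_k\rangle+\frac{bL}2\gamma_k\|\delta_k\|^2\Big].$$
This also holds for $k=1$, with any $\psi_0$, because $\gamma_1=1$.

By (11), $F(x^+)\le\sum_k\bar\omega_kF(y+\bar u_k)$. Now use (11), (12) and Lemma 3, together with $a\le R^2$, $b\le R^2N^2$ and $LR^2=1/(64\eta)$. The result is
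$$F(x^+)\le\ell(y)+\sum_k\omega_k\langle h_k+\hat t_0,u_k\rangle+\sum_k\bar\omega_k\langle t_k-\hat t_0,\bar u_k\rangle+\frac1{64\eta}\sum_k\|\delta_k\|^2+\frac U{128\eta}. \tag{13}$$
The two occurrences of $\hat t_0$ cancel by (11).

*Step 2: the two inner products.* The update (3) reads
$$\eta\omega_k(\hat h_k+\hat t_0)=-\delta_k-\omega_ku_k. \tag{14}$$
Taking the inner product with $u_k$ and summing yields
$$\sum_k\omega_k\langle\hat h_k+\hat t_0,u_k\rangle=-\frac1\eta\Big(\frac12\|u_M\|^2+\frac12\sum_k\|\delta_k\|^2+U\Big).$$
Next,
$$\omega_k\langle h_k-\hat h_k,u_k\rangle\le\omega_k\langle h_k-\hat h_k,u_{k-1}\rangle+\eta\omega_k^2\|h_k-\hat h_k\|^2+\frac{\|\delta_k\|^2}{4\eta},$$
and the first term on the right has mean zero. Young's inequality, $\bar\omega_k\le2\omega_k$ and (11) give
$$\sum_k\bar\omega_k\langle t_k-\hat t_0,\bar u_k\rangle\le2\eta Y+\frac U{4\eta}.$$
Inserting these three relations in (13), we obtain
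$$\mathbb EF(x^+)\le\mathbb E\Big[\ell(y)-\frac{\|u_M\|^2+U}{2\eta}+2\eta Y+\eta V_h\Big]. \tag{15}$$

*Step 3: the size of $v$.* Summing (14) shows that
$$v=-\frac{u_M}\eta-\frac1\eta\sum_k\omega_ku_k+\sum_k\omega_k(t_k-\hat t_0)+\sum_k\omega_k(\hat t_k-t_k).$$
The last sum consists of martingale differences. Hence
$$\mathbb E\|v\|^2\le4\,\mathbb E\Big[\frac{\|u_M\|^2+U}{\eta^2}+Y+V_t\Big],$$
and (15) implies
$$\mathbb E\Big[F(x^+)+\frac\eta8\|v\|^2\Big]\le\mathbb E\Big[\ell(y)+\frac52\eta Y+\eta(V_t+V_h)\Big]. \tag{16}$$

*Step 4: the error terms.* By (7), (8) with $\pi=1/(RN)$, and $\omega_k\le1/N$,
$$\mathbb E(V_t+V_h)\le2LR\,\mathbb E\bar B(\tilde x).$$
Let $t_0=\nabla_sH(x,x)$. By (7), $\sum_k\omega_k\|t_k-t_0\|^2\le2LR^2\bar B(x)$. Furthermore,
$$\mathbb E\|\hat t_0-t_0\|^2\le R\sum_e\|\nabla\phi_e(x,x)-\nabla\phi_e(\tilde w)\|^2\le4LR\,\mathbb E\big[\bar B(x)+\bar B(\tilde x)\big].$$
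The first inequality is (8). For the second, insert $\nabla\phi_e(w_k)$ in each difference, apply (7) twice, and average with the weights $\omega_k$. It follows that
$$\mathbb EY\le12LR^2\,\mathbb E\bar B(x)+8LR\,\mathbb E\bar B(\tilde x),$$
and therefore
$$\mathbb E\Big[\frac52\eta Y+\eta(V_t+V_h)\Big]\le\frac{30}{64}\mathbb E\bar B(x)+\frac{22}{64R}\mathbb E\bar B(\tilde x)\le\mathbb E\big[\theta\bar B(x)+\beta\bar B(\tilde x)\big]. \tag{17}$$

*Step 5: conclusion.* Since $\ell$ is affine and $\ell(x^*)\le F(x^*)$,
$$\ell(y)\le\theta\big(F(x)-\bar B(x)\big)+\beta\big(F(\tilde x)-\bar B(\tilde x)\big)+\alpha F(x^*)+\alpha\langle\nabla\ell,z-x^*\rangle.$$
Also $\mathbb E\nabla\ell=\mathbb Ev$. With (16) and (17), this gives
$$\mathbb E\Delta(x^+)\le\theta\Delta(x)+\beta\Delta(\tilde x)+\mathbb E\Big[\alpha\langle v,z-x^*\rangle-\frac\eta8\|v\|^2\Big].$$
Our parameters satisfy $\eta/8=\alpha^2/(2\tau)$. By (4), the last bracket equals $\frac\tau2\|z-x^*\|^2-\frac\tau2\|z^+-x^*\|^2$, which proves the proposition.

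## Appendix C: Proof of Lemma 4

By (S1), all layers have the same total mass $\mu$. Let $A=1/(\tau+\Lambda(1-q))$, and let $x_Q$ be the point in the span of the $\mathbf e_c$ with $\xi_c=Aq^l$ in each layer $l\le T$. By (S1), the derivative of $Q$ with respect to $\xi_c$ at $x_Q$ is $\mu_c[A(\tau+\Lambda(1-q))-1]=0$ in layer $0$. In layers $1\le l\le T$ it is
$$\mu_cAq^l\big[\tau+\Lambda(1-q)+\Lambda(1-1/q)\big]=0.$$
So $x_Q$ minimizes $Q$, and $Q(x)-Q^*$ is the quadratic part of $Q$ evaluated at $x-x_Q$.

This quadratic part is a sum of squares. Keeping only those that involve layers $l\ge j$ alone, we get
$$Q(x)-Q^*\ge\frac{\mu A^2}2\Big[\tau\sum_{l=j}^Tq^{2l}+\Lambda(1-q)^2\sum_{l=j}^{T-1}q^{2l}+\Lambda(1-q)q^{2T}\Big]=\frac{\mu A}2q^{2j}.$$
The equality is clear for $j=T$. For smaller $j$ it follows by induction from $\tau+\Lambda(1-q)^2=(1-q^2)/A$. When $x=0$ and $j=0$, nothing is discarded, so $Q(0)-Q^*=\mu A/2$. For a disjoint union, apply the same estimate to each subsystem and add.

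## Appendix D: Proof of Proposition 2

We follow the method of Woodworth and Srebro [18] (see also [19]): choose the directions at random and flatten each spring near zero. Here the width of the flat region is proportional to the norm of the query, so the queries need not be bounded. Constants in $O(\cdot)$ may depend on the spring system, $L$ and $\tau$, but not on $p$.

*The costs.* The energy of a spring has the form $\frac12\langle\rho,v\rangle^2$, where $v$ is the argument of its cost and $\rho$ is a combination of at most two vectors $\mathbf e_c$. By (S2) and $(\xi_c-\xi_{c'})^2\le2\xi_c^2+2\xi_{c'}^2$, the springs of any one cost satisfy $\sum\rho\rho^{\mathsf T}\preceq\frac L4I$. For small $\delta>0$, replace each energy by
$$\chi_\rho(v)+\delta\|\rho\|\|v\|^2,\qquad\text{where }\chi_\rho(v)=\tfrac12\big(|\langle\rho,v\rangle|-\delta\|v\|\big)_+^2.$$
Let $F$ be the resulting objective. The replacement lies between $\frac12\langle\rho,v\rangle^2$ and $\frac12\langle\rho,v\rangle^2+\delta\|\rho\|\|v\|^2$. Hence
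$$F\ge Q,\qquad F(0)=Q(0),\qquad Q^*\le\min F\le Q^*+O(\delta). \tag{18}$$

The function $\chi_\rho$ is continuously differentiable. Where it is positive, its Hessian is
$$(\pm\rho-\delta\hat v)(\pm\rho-\delta\hat v)^{\mathsf T}-\delta\big(|\langle\rho,\hat v\rangle|-\delta\big)(I-\hat v\hat v^{\mathsf T}),\qquad\hat v=\frac v{\|v\|}.$$
This matrix lies between $-\delta\|\rho\|I$ and $\rho\rho^{\mathsf T}+O(\delta)I$. On any line, $\chi_\rho$ is positive on at most two intervals and zero elsewhere, so these bounds can be integrated along lines. Each modified spring is therefore convex, and each cost has a Lipschitz gradient with constant at most $\tau+L/4+O(\delta)$. For small $\delta$ this is at most $L$, so Assumptions 1 and 2 hold.

*Undiscovered directions stay hidden.* Let $C$ be the number of coordinates. Draw the vectors $\mathbf e_c$ as a uniformly random orthonormal family in $\mathbb R^p$, independently of the seed. The possible schedules lie in a finite set that does not depend on $p$.

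For each schedule $P$ in this set, define a *truncated run* as follows. It uses the algorithm's query functions for $P$, but each answer omits the functions $\chi_\rho$ of those springs that have no end known to the call. The output is treated as a last query that knows $Z(P)$.

By induction, each truncated query $v$ is a function of the seed and the vectors of the coordinates it knows. Each truncated answer is a function of the seed and the vectors of the coordinates it discovers. Suppose that $c$ is not known to a query. Conditionally on the seed and the known vectors, $\mathbf e_c$ is uniform on the unit sphere of a subspace of dimension at least $p-C$. Markov's inequality gives
$$\Pr\big(|\langle\mathbf e_c,v\rangle|>\delta^2\|v\|\big)\le\frac1{\delta^4(p-C)}.$$
Let $\mathcal A$ be the event that no such inequality occurs for any schedule, query or unknown coordinate. For fixed $\delta$, a union bound shows that $\Pr(\mathcal A)\to1$ as $p\to\infty$.

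On $\mathcal A$, and for small $\delta$, every omitted spring satisfies $|\langle\rho,v\rangle|\le\sqrt2\|\rho\|\delta^2\|v\|\le\delta\|v\|$. Its function $\chi_\rho$ then has zero value and zero gradient at $v$, so the truncated answer equals the true answer. By induction over the calls, the actual run coincides on $\mathcal A$ with the truncated run of its own schedule $P$. In particular,
$$|\langle\mathbf e_c,\hat x\rangle|\le\delta^2\|\hat x\|\qquad\text{for all }c\notin Z(P).$$

*The error.* Define a norm by $\|x-x_Q\|_Q^2=(Q(x)-Q^*)/(Q(0)-Q^*)$. It satisfies $\|x_Q\|_Q=1$, and it is equivalent to the Euclidean norm with constants independent of $p$. Let $x'$ be $\hat x$ with its undiscovered components removed. On $\mathcal A$,
$$\sqrt{\Gamma(P)}\le\|x'-x_Q\|_Q\le\|\hat x-x_Q\|_Q+O(\delta)\big(\|\hat x-x_Q\|_Q+1\big).$$
By (18) and $\epsilon$-accuracy, $\mathbb E\|\hat x-x_Q\|_Q^2\le\epsilon+O(\delta)$. Since $\Gamma\le1$ always,
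$$\mathbb E\Gamma(P)\le\epsilon+O(\delta)+1-\Pr(\mathcal A).$$
Choose $\delta$ small and then $p$ large, so that the right side is at most $\epsilon'$. The expectation includes the random vectors $\mathbf e_c$, so some fixed choice of them satisfies the same bound.

## Appendix E: Proof of Lemma 5

We use the theorem of Tutte [20] and Nash-Williams [21]: a graph has $k$ edge-disjoint spanning trees if every partition of its nodes into $j$ parts is crossed by at least $k(j-1)$ edges.

Since $D\ge4d$, some set $S$ with $|S|\ge2$ satisfies $e(S)\ge2d(|S|-1)$. Choose $S$ minimal. Every nonempty proper subset $S'$ then has $e(S')\le2d(|S'|-1)$. A partition of $S$ into $j\ge2$ parts is therefore crossed by at least
$$2d(|S|-1)-2d(|S|-j)=2d(j-1)$$
edges. So the subgraph induced by $S$ has $2d$ edge-disjoint spanning trees.

Group these trees in pairs $(\mathcal T,\mathcal T')$ and apply an observation of Jaeger [22]. Every edge of $\mathcal T$ closes a cycle with $\mathcal T'$. The sum of these cycles modulo two contains $\mathcal T$, lies within $\mathcal T\cup\mathcal T'$, and has even degrees. Its degrees on $S$ are thus at least two. The union over the $d$ pairs has even degrees, all at least $2d$. Decompose this union into edge-disjoint cycles and orient each cycle consistently.
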